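\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\oh}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Merging Beats Eviction in Replay Buffers,\\ but Only with Negative Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A full replay buffer can make room by evicting an example or by merging it into the others. Wolfe and Kyrillidis tried merging with Mixup and obtained worse results than with random eviction. We ask whether any merging rule can do better, for the logistic loss of linear predictors of norm at most $R$, in unrestricted dimension. A random sample of $C$ examples reproduces the loss of the stream to uniform error $\oh(C^{-1/2})$. We prove that no positively weighted buffer of convex combinations improves this worst-case rate, even if it is chosen offline.

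Negative mixing coefficients change the answer. We give a one-pass, polynomial-time rule whose buffer is an ordinary weighted dataset. Its error is $\tilde\oh(C^{-3/4})$ for $R<\pi$, and its exponent exceeds $1/2$ for every $R$. If replay weights may also be negative, the optimal error is $\Theta(1/C)$ for $R<\pi$. The threshold $\pi$ is sharp: above it the optimal exponent is strictly less than $1$, and it is $1/2+\Theta(1/R)$ for large $R$.
\end{abstract}

\section{Introduction}

\noindent\textbf{Background.}
Cold Start Streaming Learning (CSSL) \citep{wk} trains on one new example at a time and represents the past by a replay buffer of capacity $C$. When the buffer overflows, a random example of the largest class is discarded. In an appendix, its authors test an alternative in which two stored examples are interpolated into one. On CIFAR100 with a 30Mb buffer, Mixup \citep{mixup} and SamplePairing \citep{inoue} used in this way reach normalized accuracies of $0.746$ and $0.735$. Plain eviction reaches $0.810$.

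This experiment does not tell us whether a better choice of pairs and coefficients would succeed, or whether merging is of no use at all. We therefore ask: \emph{can $C$ merged examples represent a stream more accurately, by more than a constant factor, than $C$ retained ones?}

\medskip\noindent\textbf{This Work.}
We answer the question for linear predictors under the logistic loss. The analysis of CSSL reduces a wide network to such a predictor, with one feature per network weight. The dimension may then be far larger than $C$, so we seek bounds that do not depend on it. Our contributions, collected in Table~\ref{T:main}, are the following.
\begin{itemize}[leftmargin=*]
\item Interpolation does not help in the worst case. The best buffer of convex combinations has error $\Theta(C^{-1/2})$, the same order as a random sample.
\item Extrapolation helps at every norm bound $R$. An efficient streaming rule adds parts of the evicted examples to the survivors, with coefficients of both signs, and improves the error by a power of $C$.
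\item With negative replay weights as well, $C$ slots do the work of order $C^2$ retained examples when $R<\pi$. For every $R>\pi$ this fails by a power of $C$.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lllll}
\toprule
Slots & Weights & $R<\pi$ & Large $R$ & Source\\
\midrule
Random examples & uniform & $\oh(C^{-1/2})$ & $\oh(C^{-1/2})$ & classical\\
Convex combinations & nonnegative & $\Theta(C^{-1/2})$ & $\Theta(C^{-1/2})$ & Theorem~\ref{T:mix}\\
Linear combinations & nonnegative & $\tilde\oh(C^{-3/4})$ & $C^{-1/2-\Theta(1/R)}$ & Theorems~\ref{T:alg}, \ref{T:sgn}\\
Linear combinations & real & $\Theta(C^{-1})$ & $C^{-1/2-\Theta(1/R)}$ & Theorem~\ref{T:sgn}\\
\bottomrule
\end{tabular}
\caption{Worst-case error of a buffer with $C$ slots, for fixed $R$ and unrestricted dimension.}
\label{T:main}
\end{table}

\section{Related Work}

\noindent\textbf{Replay Buffers.}
Buffers have been filled by herding or coverage criteria \citep{icarl,subedi,cares}, by averaging nearby examples \citep{exstream}, and by editing stored examples with gradient steps \citep{gmed}. Theorem~\ref{T:mix} applies to all selection and averaging rules. Dataset distillation \citep{dd} allows arbitrary synthetic examples. \citet{maalouf} bound the size of distilled sets for kernel ridge regression in terms of effective degrees of freedom. Lowering the precision of each example \citep{mm} is a separate way to save memory, which we do not study.

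\medskip\noindent\textbf{Coresets and Sketches.}
The closest work is that of \citet{kl}. Using discrepancy, they obtain subsets with additive error $\oh(\sqrt d/C)$ for the logistic loss with bounded norms in dimension $d$. \citet{pt} prove a similar bound for kernel density estimates. These bounds improve on sampling only when $d\ll C$. Dimension-free coresets for classification have size at least quadratic in the inverse error \citep{ap}. Polynomial sufficient statistics \citep{pass} use about $d^k$ numbers at degree $k$. For \emph{quadratic} losses, Frequent Directions \citep{fd} attains error $\oh(1/C)$ with linear combinations of examples. It relies on the singular value decomposition and preserves only second moments.

\medskip\noindent\textbf{Approximation by Ridge Functions.}
As a function of the predictor, the loss on a buffer is a shallow network with $C$ units. The Maurey--Barron rate for such networks is $C^{-1/2}$ \citep{pisier,barron}, and the improvements in \citet{sx} vanish as the dimension grows. We know of no earlier dimension-free exponent above $1/2$ for the logistic loss, for any kind of buffer.

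\medskip\noindent\textbf{Borrowed Techniques.}
Halving by discrepancy inside a merge-and-reduce scheme is standard \citep{cm,kl}. We draw signs from the Gram--Schmidt walk \citep{bdgl}, augmented with coordinate vectors as in \citet{harshaw}. Our addition is the editing of the survivors. Lemma~\ref{L:tensor} is an energy argument related to greedy tensor approximation \citep{vega} and greedy kernel interpolation \citep{wenzel}. Counting sign patterns to bound ridge approximation from below follows \citet{maiorov}.

\section{Methodology}

\subsection{Preliminaries}

\noindent\textbf{Problem Setting.}
A stream $\cD=\{(x_t,y_t)\}_{t=1}^n$ is fixed in advance, in arbitrary order, with $x_t\in\mathbb R^d$, $\|x_t\|\le1$ and $y_t\in\{\pm1\}$. Put $z_t=y_tx_t$ and $\ell(t)=\log(1+e^{-t})$. A buffer $\cR$ consists of at most $C$ slots, each holding a vector $u_s$ and a weight $a_s$. The two losses are
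\[
L_\cD(w)=\frac1n\sum_{t=1}^n\ell(\ip w{z_t}),\qquad L_\cR(w)=\sum_s a_s\,\ell(\ip w{u_s}).
\]
We call a buffer
\begin{itemize}[leftmargin=*]
\item \emph{interpolating} if $a_s\ge0$ and each $u_s$ lies in the convex hull of the $z_t$;
\item \emph{extrapolating} if $a_s\ge0$ and each $u_s$ lies in their span;
\item \emph{signed} if $a_s\in\mathbb R$ and each $u_s$ lies in their span.
\end{itemize}
On a stream from one class, any sequence of evictions, Mixup merges and nonnegative reweightings produces an interpolating buffer.

\medskip\noindent\textbf{Evaluation Metric.}
Fix $R>0$ and define
\[
\err(\cR)=\inf_{c\in\mathbb R}\ \sup_{\|w\|\le R}|L_\cR(w)-L_\cD(w)-c|.
\]
Whatever loss $L'$ later data contribute, a minimizer of $L_\cR+L'$ on the ball is within $2\err(\cR)$ of optimal for $L_\cD+L'$. For the three kinds of buffer, let $\cE_{\rm int}(C)\ge\cE_{\rm ext}(C)\ge\cE_{\rm sgn}(C)$ denote $\sup_\cD\inf_\cR\err(\cR)$. The supremum is over streams of all lengths and dimensions.

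\subsection{Consolidation by Extrapolation}

For $\|x\|\le1$, define
\[
\Phi(x)=\bigoplus_{k\ge0}\frac{x^{\otimes k}}{\sqrt{(k+1)(k+2)}},\qquad\text{so that }\|\Phi(x)\|\le1.
\]
Only inner products of these features are needed. They equal $(t+(1-t)\log(1-t))/t^2$ at $t=\ip x{x'}$, extended by continuity. In Algorithm~\ref{A:main}, $K$ is the absolute constant from Lemma~\ref{L:halve}, and matrix norms are operator norms.

\begin{algorithm}[h]
\DontPrintSemicolon
\textbf{Parameters:} $J=\lceil\log_2n\rceil$, $N$ the largest even integer $\le C/(J+1)$, $\kappa=KN^{-1/4}\sqrt{\log N}$, $\gamma=2J\kappa$\;
\For{$t=1,\dots,n$}{
 insert $z_t/(1+\gamma)$ into level $0$\;
 \While{some level $j$ holds $N$ points}{remove them, apply \texttt{Halve}, and insert the result into level $j+1$\;}
 $\cR_t:=$ one slot $(1+\gamma)u$ of weight $2^j/t$ for each point $u$ of each level $j$\;
}
\BlankLine
\textbf{Procedure} \texttt{Halve}$(z_1,\dots,z_N)$:\;
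$P:=$ projection onto the top $\lceil\sqrt N\rceil$ eigenvectors of $\sum_iz_iz_i^\top$ (all of them if there are fewer)\;
$h_i:=Pz_i$,\quad $r_i:=z_i-h_i$,\quad $\varphi_i:=\Phi(h_i)$\;
\Repeat{$\|S^{-1/2}G\|\le K\sqrt{\log N}$}{
 draw signs $\zeta_j$ by the Gram--Schmidt walk on the vectors $(\varphi_{2j-1}-\varphi_{2j},\ e_{2j-1}-e_{2j})/\sqrt6$\;
 $\xi_{2j-1}:=\zeta_j$,\quad $\xi_{2j}:=-\zeta_j$,\quad $I:=\{i:\xi_i=1\}$\;
 $G:=\sum_{i\le N}\xi_i\varphi_ir_i^\top$,\quad $S:=\sqrt N\,\mathrm{Id}+2\sum_{i\in I}\varphi_i\varphi_i^\top$\;
}
\Return $u_i:=z_i-G^\top S^{-1}\varphi_i$ for $i\in I$\;
\caption{Consolidation by Extrapolation}
\label{A:main}
\end{algorithm}

\noindent\textbf{Cost.}
There are $J+1$ levels with at most $N$ points each, so at most $C$ vectors are stored. \texttt{Halve} returns linear combinations of its inputs, with coefficients computed from their Gram matrix. It can therefore work in place, using $\oh(C^2)$ scalars of scratch space. In exact arithmetic, the expected amortized time per example is $\oh(Cd+\mathrm{poly}(C))$. The algorithm uses neither $R$ nor the form of the loss.

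\section{Why do negative coefficients matter?}

\texttt{Halve} splits each example into a low-dimensional head $h_i$ and a tail $r_i$. Expand the loss in powers of the tail. The terms without the tail live in few dimensions, so a careful choice of survivors balances them. The terms of order two and higher have small sampling error, because the tails have little variance in any one direction.

The first-order term remains. It is the correlation of the tails with functions of the heads. If the tails are mutually orthogonal, no choice of survivors makes them cancel. Averaging shrinks the tails, but it also shrinks the heads, and the loss detects this. A linear combination with both signs can alter the tails while leaving the heads fixed. The last line of \texttt{Halve} uses ridge regression to find such a correction.

\section{Theoretical Results}

\subsection{Preliminaries and Definitions}

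Call $\chi$ \emph{admissible} for $R$ if either
\[
R<\pi\ \text{ and }\ \chi=1,\qquad\text{or}\qquad R\ge\pi\ \text{ and }\ 0<\chi<\chi(R):=\frac{\arsinh(\pi/R)}{\arsinh 1}.
\]
With $H(p)=-p\log p-(1-p)\log(1-p)$, set
\[
\alpha(R)=\frac12+\inf_{p,b\in(0,1)}\frac{p\log\bigl(1+\frac{\pi^2}{R^2b}\bigr)-\log(1-b)}{2H(p)}.
\]
Asymptotic statements refer to $C\to\infty$. Constants hidden by $\oh$, $\Theta$ and $\lesssim$ may depend on $R$ and $\chi$, but not on $d$, $n$ or the stream.

\subsection{Approximation Guarantees}

\begin{theorem}\label{T:mix}
For every $R>0$, $\cE_{\rm int}(C)=\Theta(C^{-1/2})$.
\end{theorem}

\begin{theorem}\label{T:alg}
Let $\chi$ be admissible for $R$, let $C$ be sufficiently large, and let $C\le n\le\exp(C^{1/10})$. At every time $t\le n$, Algorithm~\ref{A:main} holds an extrapolating buffer whose weights sum to one and whose vectors have norm at most $1+o(1)$. Relative to the first $t$ examples,
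\[
\E\,\err(\cR_t)=\oh\bigl(C^{-1/2-\chi/4}\log^3n\bigr).
\]
Moreover, $\cE_{\rm ext}(C)=\oh(C^{-1/2-\chi/4}\log^3C)$.
\end{theorem}

\begin{theorem}\label{T:sgn}
If $R<\pi$, then $\cE_{\rm sgn}(C)=\Theta(1/C)$. If $R=\pi$, then $\cE_{\rm sgn}(C)=C^{-1+o(1)}$. If $R>\pi$, then $\alpha(R)<1$ and
\[
C^{-\alpha(R)-o(1)}\ \le\ \cE_{\rm sgn}(C)\ \le\ C^{-1/2-\chi(R)/2+o(1)}.
\]
For large $R$, both exponents lie between $\frac12+\frac{1.78}R$ and $\frac12+\frac{2.80}R$.
\end{theorem}

\noindent\textbf{Discussion.}
For $R<\pi$, reaching error $\varepsilon$ takes order $\varepsilon^{-2}$ slots by eviction or Mixup. Extrapolation needs $\tilde\oh(\varepsilon^{-4/3})$, and signed buffers need order $\varepsilon^{-1}$.

All lower bounds use only the even part of the loss. They therefore hold even if the buffer may add any affine function of $w$ at no cost. In particular, soft labels and an exactly stored linear term do not circumvent Theorem~\ref{T:mix}. The lower bounds in Theorem~\ref{T:sgn} hold for arbitrary vectors $u_s$, so they also limit dataset distillation under this metric. The upper bound in Theorem~\ref{T:sgn} is an existence result. Its construction is offline, is not claimed to be efficient, and uses large weights that cancel.

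\medskip\noindent\textbf{Sketch.}
Complete proofs are in Appendix~\ref{S:proofs}.
\begin{itemize}[leftmargin=*]
\item For Theorem~\ref{T:mix}, we place the heads on a sphere and make the tails orthogonal. Matching the loss forces the heads of the slots to stay near the sphere or near the origin. The resulting buffer has a spurious head--tail correlation.
\item For Theorem~\ref{T:alg}, one halving of $N$ points changes their total loss by $\tilde\oh(N^{1/4})$ when $R<\pi$. We sum these changes over levels.
\item For Theorem~\ref{T:sgn}, each moment tensor is approximated to error $\oh(1/m)$ by $m$ rank-one terms. The Taylor series of $\ell$ has radius of convergence $\pi$. Beyond that radius, the singularities of $\ell$ at $\pm i\pi$ give too much weight to spherical harmonics of degree about $\log C$.
\end{itemize}

\section{Conclusion}
For linear predictors with the logistic loss, merging can beat eviction by a power of the buffer size, but only if negative coefficients are allowed. With signed weights the full quadratic saving is available up to the norm bound $\pi$ and no further. Two exponents remain undetermined. For extrapolating buffers with $R<\pi$, the exponent lies in $[3/4,1]$. For signed buffers with $R>\pi$, it lies in the range given by Theorem~\ref{T:sgn}. Our results count stored vectors and concern merging in the space where the model is linear. They do not cover CutMix or features that change during training.

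\appendix

\section{Technical Results}

For $\psi(t)=\sum_kc_kt^k$, write $\|\psi\|_A=\sum_k(k+1)^3|c_k|$. Lipschitz constants of scalar functions are taken on $[-1,1]$. We use the following known results.

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{Sampling.} If $z_1',\dots,z_m'$ are independent copies of a random vector $z$ in the unit ball, symmetrization and contraction give
\[
\E\sup_{\|w\|\le1}\Bigl|\frac1m\sum_i\psi(\ip w{z_i'})-\E\psi(\ip wz)\Bigr|\lesssim\frac{\Lip(\psi)}{\sqrt m}.
\]
\item \emph{Gram--Schmidt walk} \citep{bdgl}. Given vectors $b_j$ of norm at most one, the walk draws signs $\zeta_j$ in polynomial time such that $X=\sum_j\zeta_jb_j$ is $\oh(1)$-subgaussian. That is, $\E e^{\ip Xv}\le e^{\oh(\|v\|^2)}$ for all $v$.
\item \emph{Comparison} \citep[Corollary 8.6.3 and Theorem 7.2.11]{versh}. If $X$ is $\oh(1)$-subgaussian and $g$ is standard Gaussian, then $\E\sup_{v\in T}\ip Xv\lesssim\E\sup_{v\in T}\ip gv$ for every bounded set $T$. Of two centered Gaussian processes, one whose increments are everywhere smaller in $L^2$ has the smaller expected supremum.
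\item \emph{Gaussian series} \citep[Theorem 4.1.1]{tropp}. For matrices $B_1,\dots,B_N$ of rank at most one, $\E\|\sum_ig_iB_i\|\le\sqrt{2v\log(2N)}$, where $v=\max(\|\sum B_iB_i^\top\|,\|\sum B_i^\top B_i\|)$. Here we have restricted to the spans of the rows and columns.
\item \emph{Warren's bound} \citep{alon}. A list of $M$ real polynomials of degree at most $q$ in $v\le M$ variables takes at most $(8eqM/v)^v$ sign patterns in $\{-1,0,1\}^M$.
\item \emph{Funk--Hecke formula.} If $z$ is uniform on $S^{d-1}$ and $Y$ is a spherical harmonic of degree $k$, then $\E f(\ip\theta z)Y(z)=\lambda_{k,d}(f)Y(\theta)$ for all $\theta\in S^{d-1}$. For $j\ge0$,
\[
\lambda_{k,d}(t^{k+2j})=\frac{(k+2j)!\,\Gamma(d/2)}{2^{k+2j}\,j!\,\Gamma(k+j+d/2)},
\]
and $\lambda_{k,d}$ vanishes on all other monomials.
\end{enumerate}

\begin{lemma}\label{L:halve}
There is an absolute constant $K$ such that the following holds whenever $\|z_i\|\le1-\kappa$ for all $i$. Each trial in \textup{\texttt{Halve}} succeeds with probability at least $1/2$, and $\|u_i-z_i\|\le\kappa$ for $i\in I$. The quantity
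\[
D_\psi=\sup_{\|w\|\le1}\Bigl|2\sum_{i\in I}\psi(\ip w{u_i})-\sum_{i\le N}\psi(\ip w{z_i})\Bigr|
\]
satisfies $\E D_\psi\lesssim\|\psi\|_AN^{1/4}\sqrt{\log N}$ and $\E D_\psi\lesssim\Lip(\psi)\sqrt{N\log N}$.
\end{lemma}

\begin{lemma}\label{L:split}
Let $\chi$ be admissible for $R$ and let $X\ge2$. Then $\ell(Rt)=\psi_1(t)+\psi_2(t)$ on $[-1,1]$, where $\|\psi_1\|_A\lesssim X^{1-\chi}$ and $\Lip(\psi_2)\lesssim X^{-\chi}$. The only odd power in $\psi_1$ is $t$. If $R<\pi$, then $\psi_2=0$. Otherwise $\psi_1$ is a polynomial of degree $\oh(\log X)$.
\end{lemma}

\begin{lemma}\label{L:tensor}
For every stream, every $k\ge1$ and every $\delta>0$, there are $m\le2/\delta$ vectors $u_i$ in the unit ball of the span of the stream, and signs $s_i$, such that
\[
\sup_{\|w\|\le1}\Bigl|\frac1n\sum_t\ip w{z_t}^k-\delta\sum_{i\le m}s_i\ip w{u_i}^k\Bigr|\le2\delta.
\]
\end{lemma}

\begin{lemma}\label{L:eig}
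For even $k\ge2$, $d\ge3$ and $a=\pi/R$,
\[
|\lambda_{k,d}(\ell(R\,\cdot))|\ge\frac{\Gamma(k/2)\Gamma(d/2)}{\sqrt\pi\,\Gamma(\frac{k+d-1}2)}\int_0^1\Bigl(\frac b{a^2+b}\Bigr)^{k/2}(1-b)^{\frac{k+d-3}2}\frac{db}{\sqrt b}.
\]
\end{lemma}

\section{Proofs}\label{S:proofs}

\noindent\textbf{Notation.}
Write $\ell(t)=\log2-t/2+\Lambda(t)$, where $\Lambda(t)=\log\cosh(t/2)$. We have $|\Lambda'|\le1/2$ and $0\le\Lambda''\le1/4$. For $0<|t|\le1$ we also have $1/5\le\Lambda'(t)/t\le1/4$, and hence $t^2/10\le\Lambda(t)\le t^2/8$. Define
\[
\Delta(w)=\sum_sa_s\Lambda(\ip w{u_s})-\frac1n\sum_t\Lambda(\ip w{z_t}).
\]
This is the even part of $L_\cR-L_\cD$ minus its value at zero. Therefore
\begin{equation}\label{E:even}
|\Delta(w)|\le2\err(\cR)\qquad\text{for }\|w\|\le R.
\end{equation}

\subsection{Proof of Theorem \ref{T:mix}}
\begin{proof}
The upper bound is (F1). For the lower bound, let $\sigma=C^{-1/4}$ and let $v_1,\dots,v_n$ be a maximal $\sigma$-separated subset of $S^8$. Then $n\gtrsim\sigma^{-8}=C^2$. Take all labels equal to $+1$ and $z_i=(v_i,e_i)/\sqrt2\in\mathbb R^9\oplus\mathbb R^n$.

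A slot of an interpolating buffer has the form $u_s=(\bar v_s,p_s)/\sqrt2$, where $p_s$ is a probability vector and $\bar v_s=\sum_ip_{si}v_i$. Put $m_s=\|\bar v_s\|^2\in[0,1]$ and $\eta=\err(\cR)+1/C$. It suffices to show that $\eta\sqrt C\gtrsim1$.

Let $\rho\le\min(1,R)/2$ be a small constant, fixed in Step 2. We apply \eqref{E:even} to $w=\sqrt2(\omega,\beta)$ with $\|\omega\|,\|\beta\|\le\rho$. For such $w$ we have $\ip w{u_s}=\ip\omega{\bar v_s}+\ip\beta{p_s}$.

\medskip\noindent\textbf{Step 1: Tails.}
Take $\omega=0$ and $\|\beta\|=\rho$. The stream contributes at most $\rho^2/(8n)$ to $\Delta$. The lower bound on $\Lambda$ and homogeneity give
\begin{equation}\label{E:tail}
\sum_sa_s\ip\beta{p_s}^2\lesssim\eta\|\beta\|^2\qquad\text{for all }\beta\in\mathbb R^n.
\end{equation}

\noindent\textbf{Step 2: Heads.}
Let $\theta$ be uniform on $S^8$. Since $\Lambda(t)=t^2/8-t^4/192+\cdots$, we have
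\[
\Psi(t):=\E\Lambda(t\theta_1)=c_1t^2(1-c_2t^2+\cdots),\qquad c_1,c_2>0.
\]
The function $q(m,t)=\Psi(t\sqrt m)/\Psi(t)$ is analytic in $(m,t^2)$ near $[0,1]\times\{0\}$. It equals $m$ when $m=0$, $m=1$ or $t=0$. Hence, uniformly in $m\in[0,1]$,
\[
q(m,t)=m+t^2m(1-m)\bigl(c_2+\oh(t^2)\bigr).
\]
Fix $\rho$ so small that $q(m,\rho)-q(m,\rho/2)\gtrsim m(1-m)$. Averaging \eqref{E:even} over $\omega=t\theta$, with $\beta=0$, gives $\sum_sa_sq(m_s,t)=1+\oh(\eta)$ for $t\in\{\rho,\rho/2\}$. Subtracting these two equations and then substituting back, we obtain
\begin{equation}\label{E:head}
\sum_sa_sm_s(1-m_s)\lesssim\eta,\qquad\sum_sa_sm_s=1+\oh(\eta).
\end{equation}

\noindent\textbf{Step 3: Correlation of heads and tails.}
Compare $\Delta$ at $(\omega,\beta)$ and at $(\omega,0)$. The stream term changes by at most $\|\beta\|_1/n\le n^{-1/2}\lesssim\eta$. In the buffer term, the second-order Taylor remainder is $\oh(\eta)$ by \eqref{E:tail}. Thus
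\[
\Bigl|\sum_sa_s\Lambda'(\ip\omega{\bar v_s})\ip\beta{p_s}\Bigr|\lesssim\eta.
\]
Choose one index of a largest coordinate of each $p_s$, and let $T$ be the set of chosen indices, so that $|T|\le C$. Take $\omega=\rho\theta$ and $\beta=\rho C^{-1/2}\sum_{i\in T}\ip\theta{v_i}e_i$, and put $b_s=\sum_{i\in T}p_{si}v_i$. By rotational symmetry, $\E[\Lambda'(\rho\ip\theta{\bar v_s})\theta]=\mu_s\bar v_s$ for some $\mu_s\in[\rho/45,\rho/36]$. Averaging over $\theta$ gives
\begin{equation}\label{E:cross}
\sum_sa_s\mu_s\ip{\bar v_s}{b_s}\lesssim\eta\sqrt C.
\end{equation}

\noindent\textbf{Step 4: A lower bound on the same sum.}
Call a slot \emph{pure} if $m_s\ge1-\sigma^2/8$. By separation,
\[
1-m_s=\frac12\sum_{i,j}p_{si}p_{sj}\|v_i-v_j\|^2\ge\frac{\sigma^2}2\bigl(1-\max_ip_{si}\bigr).
\]
So a pure slot has $\|b_s-\bar v_s\|\le1/4$, and hence $\ip{\bar v_s}{b_s}\ge1/2$. By \eqref{E:head}, the other slots satisfy $\sum a_sm_s\lesssim\eta/\sigma^2=\eta\sqrt C$. The pure slots therefore have total weight at least $1-\oh(\eta\sqrt C)$.

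The slots that are not pure and have $m_s\ge1/2$ have total weight $\oh(\eta\sqrt C)$, and each satisfies $|\ip{\bar v_s}{b_s}|\le1$. For the remaining slots, Cauchy--Schwarz with \eqref{E:tail} and \eqref{E:head} gives
\[
\sum_{m_s<1/2}a_s|\ip{\bar v_s}{b_s}|\le\Bigl(\sum_{m_s<1/2}a_sm_s\Bigr)^{1/2}\Bigl(\sum_sa_s\ip{\mathbf 1_T}{p_s}^2\Bigr)^{1/2}\lesssim\eta\sqrt C.
\]
The left side of \eqref{E:cross} is thus at least $\rho/90-\oh(\eta\sqrt C)$. It follows that $\eta\sqrt C\gtrsim1$.
\end{proof}

\subsection{Proof of Theorem \ref{T:alg}}
\begin{proof}
The bound on $n$ gives $\gamma\lesssim J^{5/4}C^{-1/4}\sqrt{\log C}=o(1)$. Once $\gamma\le1$, points enter level $0$ with norm at most $1/(1+\gamma)\le1-J\kappa$. By Lemma~\ref{L:halve} and induction, points of level $j$ have norm at most $1-(J-j)\kappa$.

Give each point of level $j$ mass $2^j$. Halving preserves total mass, so the weights of $\cR_t$ sum to one. By time $t$, level $j$ has been halved at most $t/(2^jN)$ times. In particular, level $J$ is never halved, and Lemma~\ref{L:halve} applies to every call.

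Choose $R'>R$ for which $\chi$ is still admissible. For large $C$ we have $(1+\gamma)R\le R'$. Apply Lemma~\ref{L:split} to $\psi=\ell(R'\,\cdot)$ with $X=N^{1/4}$. Conditionally on its input, each call satisfies
\[
\E D_\psi\le\E D_{\psi_1}+\E D_{\psi_2}\lesssim N^{1/2-\chi/4}\sqrt{\log N}.
\]
A call at level $j$ changes the unnormalized buffer loss by at most $2^jD_\psi$ on the ball of radius $R$. Summing over calls and dividing by $t$,
\[
\E\,\err(\cR_t)\lesssim JN^{-1/2-\chi/4}\sqrt{\log N}\lesssim C^{-1/2-\chi/4}\log^3n.
\]
For the bound on $\cE_{\rm ext}$, first replace the stream by $C^2$ random draws from it. By (F1) this adds error $\oh(1/C)$.
\end{proof}

\subsection{Proof of Theorem \ref{T:sgn}}
\begin{proof}
\textbf{Upper bounds.}
For $k=1$ and for every even $k$ we have $\ell^{(k)}(0)\ne0$, as the expansion in the proof of Lemma~\ref{L:eig} shows. As $h\to0$,
\[
h^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\ell(jht)\longrightarrow\ell^{(k)}(0)\,t^k
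\]
uniformly on bounded intervals. For these $k$, any multiple of $\ip wu^k$ can therefore be realized to arbitrary accuracy by $k+1$ signed slots.

Apply Lemma~\ref{L:split} with $X=\sqrt C$, and write $\psi_1=\sum_kc_kt^k$. For each $k\ge1$ with $c_k\ne0$, use Lemma~\ref{L:tensor} with $\delta_k=4(k+1)^3/C$. This takes at most $\sum_{k\ge1}2(k+1)/\delta_k\le C/2$ slots. Up to an additive constant, they reproduce the stream average of $\psi_1(\ip wz/R)$ with error arbitrarily close to, or below,
\[
\sum_k2\delta_k|c_k|\le\frac{8\|\psi_1\|_A}C\lesssim C^{-1/2-\chi/2}.
\]
For $R<\pi$ we have $\psi_2=0$ and $\chi=1$, so $\cE_{\rm sgn}(C)=\oh(1/C)$.

For $R\ge\pi$, each function $\psi_2(\ip wz/R)=\ell(\ip wz)-\psi_1(\ip wz/R)$ can be realized by $\oh(\log^2C)$ slots. The other half of the buffer therefore accommodates $\Omega(C/\log^2C)$ sampled examples. By (F1), they reproduce the average of $\psi_2$ with error $\oh(C^{-1/2-\chi/2}\log C)$. Letting $\chi$ increase to $\chi(R)$ proves the remaining upper bounds, since $\chi(\pi)=1$.

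\medskip\noindent\textbf{The lower bound $1/C$.}
Let the stream be an orthonormal basis of $\mathbb R^{C+1}$. Choose $w$ orthogonal to all slots with $\|w\|=\min(1,R)$. Then $|\Delta(w)|\ge\|w\|^2/(10(C+1))$, and \eqref{E:even} applies.

\medskip\noindent\textbf{The lower bound for $R>\pi$.}
Fix $p,b\in(0,1)$ and put $a=\pi/R<1$. For an integer $m$, let $k=2\lfloor pm/2\rfloor$ and $d=m-k$. The spherical harmonics of degree $k$ on $S^{d-1}$ form a space of dimension
\[
M=\binom{m-1}k-\binom{m-3}{k-2}=e^{mH(p)+o(m)}.
\]
We can thus choose $m=(1+o(1))\log C/H(p)$ so that $M\ge Cm^3$. Put $\lambda=\lambda_{k,d}(\ell(R\,\cdot))$. We claim that $\cE_{\rm sgn}(C)\ge|\lambda|/4$ for large $C$.

Suppose not. Let $Y_1,\dots,Y_M$ be an orthonormal basis of these harmonics under the uniform probability measure. For $s\in\{\pm1\}^M$, the function $f_s=M^{-1/2}\sum_js_jY_j$ has mean zero and $L^1$ norm at most one. It is therefore the density of $c(\nu_+-\nu_-)$ for some probability measures $\nu_\pm$ and some $c\le1/2$. By (F1), the losses of $\nu_\pm$ are uniform limits of losses of finite streams. So each has a signed buffer with error at most $|\lambda|/4$.

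Subtract the two approximations, multiply by $c$, restrict to $w=R\theta$, and project onto the harmonics of degree $k$. By (F6), the true loss projects to $\lambda f_s$, and each slot projects to a multiple of $\sum_jY_j(u)Y_j$ for some unit vector $u$. Hence there are scalars $\beta_i$ and vectors $u_i$ with
\[
\sum_{j=1}^M\Bigl(s_j-\sum_{i=1}^{2C}\beta_iY_j(u_i)\Bigr)^2\le\frac M{16}.
\]
The inner sums are $M$ fixed polynomials of degree $k+1$ in $2C(d+1)$ variables. Their signs agree with $s$ in all but at most $M/16$ places. A Hamming ball of radius $M/16$ has at most $2^{M/2}$ points, so these polynomials take at least $2^{M/2}$ sign patterns. By (F5) they take at most $\exp(\oh(Cm^2))$. This contradicts $M\ge Cm^3$ and proves the claim.

By Stirling's formula, the prefactor in Lemma~\ref{L:eig} is $e^{-mH(p)/2+o(m)}$. Restricting the integral to $[b,b+1/m]$ gives
\[
\log|\lambda|\ge-\frac m2\Bigl(H(p)+p\log(1+a^2/b)-\log(1-b)\Bigr)-o(m).
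\]
Substituting the value of $m$ and optimizing over $p$ and $b$ yields $\cE_{\rm sgn}(C)\ge C^{-\alpha(R)-o(1)}$.

\medskip\noindent\textbf{Values of the exponents.}
At $b=p$, the numerator in the definition of $\alpha(R)$ equals
\[
H(p)+p\log\frac{p+a^2}{1-p}.
\]
This is less than $H(p)$ when $p<(1-a^2)/2$, so $\alpha(R)<1$. At $p=1/4$ and $b=a/2$, the numerator is $a+\oh(a^2)$, and $\pi/(2H(1/4))<2.80$. Finally, $R\chi(R)/2\to\pi/(2\arsinh1)>1.78$ as $R\to\infty$.
\end{proof}

\subsection{Proof of Lemma \ref{L:halve}}
\begin{proof}
The matrix $\sum_iz_iz_i^\top$ has trace at most $N$. Removing its top $\lceil\sqrt N\rceil$ eigenvalues leaves
\begin{equation}\label{E:r}
\Bigl\|\sum_ir_ir_i^\top\Bigr\|\le\sqrt N.
\end{equation}
By (F2), in each trial the vector $(\sum_i\xi_i\varphi_i,\ \xi)$ is $\oh(1)$-subgaussian. By (F3), the bound (F4) then holds with $\xi$ in place of $g$, up to a constant factor. Note also that $\sum_i\xi_i=0$.

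\medskip\noindent\textbf{Acceptance.}
Let $S_0=\sqrt N\,\mathrm{Id}+\sum_{i\le N}\varphi_i\varphi_i^\top$ and $\tilde\varphi_i=S_0^{-1/2}\varphi_i$. Then $\|\tilde\varphi_i\|^2\le N^{-1/2}$ and $\sum_i\tilde\varphi_i\tilde\varphi_i^\top\preceq\mathrm{Id}$. With \eqref{E:r}, this gives
\[
\E\Bigl\|\sum_i\xi_i\tilde\varphi_i\tilde\varphi_i^\top\Bigr\|\lesssim N^{-1/4}\sqrt{\log N},\qquad
\E\|S_0^{-1/2}G\|=\E\Bigl\|\sum_i\xi_i\tilde\varphi_ir_i^\top\Bigr\|\lesssim\sqrt{\log N}.
\]
We have $S=S_0+\sum_i\xi_i\varphi_i\varphi_i^\top$. By Markov's inequality, for large $N$ and $K$, the events $S\succeq S_0/2$ and $\|S_0^{-1/2}G\|\le K\sqrt{(\log N)/2}$ each have probability at least $3/4$. Together they imply acceptance. For bounded $N$, a large enough $K$ makes acceptance certain. Conditioning on acceptance therefore at most doubles the expectation of any nonnegative quantity.

\medskip\noindent\textbf{The edits.}
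Put $\delta_i=u_i-z_i$ and $W=S^{-1/2}G$, so that $\|W\|\le K\sqrt{\log N}$. Since $S\succeq\sqrt N\,\mathrm{Id}$, we have $\|\delta_i\|\le N^{-1/4}\|W\|\le\kappa$. Using $2\sum_{i\in I}\varphi_i\varphi_i^\top=S-\sqrt N\,\mathrm{Id}$, we also get
\begin{equation}\label{E:edit}
2\sum_{i\in I}\delta_i\delta_i^\top\preceq W^\top W,\qquad
\Bigl\|G+2\sum_{i\in I}\varphi_i\delta_i^\top\Bigr\|=\sqrt N\,\|S^{-1}G\|\le N^{1/4}\|W\|.
\end{equation}
The expression inside $D_\psi$ equals
\begin{equation}\label{E:two}
\sum_{i\le N}\xi_i\psi(\ip w{z_i})+2\sum_{i\in I}\bigl[\psi(\ip w{u_i})-\psi(\ip w{z_i})\bigr].
\end{equation}

\noindent\textbf{The Lipschitz bound.}
The first sum in \eqref{E:two} vanishes at $w=0$. By both parts of (F3), its expected supremum in absolute value is $\lesssim\Lip(\psi)\,\E\|\sum_ig_iz_i\|\le\Lip(\psi)\sqrt N$. By Cauchy--Schwarz and \eqref{E:edit}, the second sum is at most $\Lip(\psi)\sqrt N\|W\|$ in absolute value.

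\medskip\noindent\textbf{The power series bound.}
Normalize $\|\psi\|_A=1$. For $f=\sum_kf_kt^k$, put $\Theta_f(w)=\bigoplus_kf_k\sqrt{(k+1)(k+2)}\,w^{\otimes k}$. Then $f(\ip wx)=\ip{\Theta_f(w)}{\Phi(x)}$. On the unit ball, $\Theta_\psi$ is $\oh(1)$-Lipschitz, and $\Theta_{\psi'}$ and $\Theta_{\psi''}$ have norm $\oh(1)$.

Taylor expansion around $\ip w{h_i}$ writes \eqref{E:two} as $T_0+T_1+T_2+T_3$, where
\begin{align*}
T_0&=\Bigl\langle\Theta_\psi(Pw),\sum_i\xi_i\varphi_i\Bigr\rangle,\\
T_1&=\Bigl\langle\Theta_{\psi'}(w),\Bigl(G+2\sum_{i\in I}\varphi_i\delta_i^\top\Bigr)w\Bigr\rangle,\\
T_2&=\int_0^1(1-\tau)\sum_i\xi_i\ip w{r_i}^2\,\psi''(\ip w{h_i+\tau r_i})\,d\tau,\\
|T_3|&\lesssim\sum_{i\in I}\bigl(|\ip w{r_i}|+|\ip w{\delta_i}|\bigr)|\ip w{\delta_i}|.
\end{align*}

The term $T_0$ vanishes at $w=0$ and is indexed by a Lipschitz image of a unit ball of dimension at most $\lceil\sqrt N\rceil$. By (F3), $\E\sup_w|T_0|\lesssim N^{1/4}$. By \eqref{E:r}, \eqref{E:edit} and Cauchy--Schwarz, both $|T_1|$ and $|T_3|$ are $\oh(N^{1/4}\sqrt{\log N})$.

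For $T_2$, fix $\tau$ and put $\phi_i=\Phi(h_i+\tau r_i)$ and $B_i=(\phi_i\otimes r_i)r_i^\top$. The sum under the integral equals $\ip{\Theta_{\psi''}(w)\otimes w}{(\sum_i\xi_iB_i)w}$. By \eqref{E:r}, $\|\sum_iB_i^\top B_i\|\le\sqrt N$. Next, $\|\sum_iB_iB_i^\top\|$ is at most the norm of the Gram matrix $(\ip{\phi_i}{\phi_j}\ip{r_i}{r_j})_{ij}$. Entrywise multiplication by a positive semidefinite matrix with diagonal at most one does not increase the operator norm. So this norm is also at most $\sqrt N$. Now (F3) and (F4) give $\E\|\sum_i\xi_iB_i\|\lesssim N^{1/4}\sqrt{\log N}$. Integrating over $\tau$ completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{L:split}}
\begin{proof}
The function $\psi(t)=\ell(Rt)$ is analytic in the strip $|\mathrm{Im}\,t|<\pi/R$, and its odd part is linear. If $R<\pi$, its Taylor coefficients decay geometrically, and we take $\psi_1=\psi$.

Otherwise choose $\chi<\chi'<\chi(R)\le1$ and put $\varrho=(1+\sqrt2)^{\chi'}$. The Bernstein ellipse with parameter $\varrho$ has semi-minor axis $\sinh(\chi'\arsinh1)<\pi/R$, so it lies in the strip. The Chebyshev coefficients of $\psi$ are therefore $\oh(\varrho^{-k})$. The $k$-th Chebyshev polynomial is $k^2$-Lipschitz, and the absolute values of its coefficients sum to at most $(1+\sqrt2)^k$. Let $\psi_1$ be the Chebyshev expansion truncated at degree $q=\lceil\log X/\log(1+\sqrt2)\rceil$. Then $\|\psi_1\|_A\lesssim q^4X^{1-\chi'}$ and $\Lip(\psi-\psi_1)\lesssim q^2X^{-\chi'}$. The gap $\chi'-\chi$ absorbs the powers of $q$.
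\end{proof}

\subsection{Proof of Lemma \ref{L:tensor}}
\begin{proof}
Work in the span of the stream, and call $\pm u^{\otimes k}$ an \emph{atom} if $\|u\|\le1$. Let $T=\frac1n\sum_tz_t^{\otimes k}$. Choose $m\ge0$ and atoms $A_1,\dots,A_m$ to minimize
\[
\|Q\|_F^2+3\delta^2m,\qquad Q=T-\delta\sum_{i\le m}A_i.
\]
A minimizer exists, since only finitely many $m$ compete and the set of atoms is compact. Adding an atom $A$ does not decrease the objective, so $\ip QA\le2\delta$ for every atom. This is the stated error bound. Removing $A_i$ does not decrease it either, so $\ip Q{A_i}\ge\delta$. Since $T$ is an average of atoms,
\[
0\le\|Q\|_F^2=\ip QT-\delta\sum_i\ip Q{A_i}\le2\delta-m\delta^2.
\]
Hence $m\le2/\delta$.
\end{proof}

\subsection{Proof of Lemma \ref{L:eig}}
\begin{proof}
Put $f_c(t)=\log(1+t^2/c^2)$. The product formula for $\cosh$ gives $\Lambda(Rt)=\sum_{j\ge1}f_{(2j-1)a}(t)$, uniformly on $[-1,1]$. The affine part of $\ell$ does not contribute to $\lambda_{k,d}$.

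For $c>1$, expand $f_c$ in a power series. By (F6) and the duplication formula for $\Gamma$,
\[
\lambda_{k,d}(f_c)=(-1)^{k/2+1}\frac{\Gamma(d/2)}{\sqrt\pi}\sum_{j\ge0}\frac{(-1)^j\,\Gamma(\frac k2+j)\,\Gamma(\frac{k+1}2+j)}{c^{k+2j}\,j!\,\Gamma(k+j+\frac d2)}.
\]
Expanding $(c^2+b)^{-k/2}$ in powers of $b$ and evaluating the beta integrals shows that
\[
\lambda_{k,d}(f_c)=(-1)^{k/2+1}\frac{\Gamma(k/2)\Gamma(d/2)}{\sqrt\pi\,\Gamma(\frac{k+d-1}2)}\int_0^1\frac{b^{\frac{k-1}2}(1-b)^{\frac{k+d-3}2}}{(c^2+b)^{k/2}}\,db.
\]
Both sides are real analytic in $c>0$, so the identity holds for every $c>0$. Its sign does not depend on $c$. The terms $c=a,3a,5a,\dots$ therefore do not cancel, and keeping only the first proves the lemma.
\end{proof}

\end{document}
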